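# Piecewise Convex Safe Sets for Output-Lifted Learning Model Predictive Control: A Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-lifted Learning Model Predictive Control (LMPC) takes the convex hull of stored flat-output windows as its terminal set. This is safe when every component of the flat map is monotone along lines. We study how many convex pieces are needed when the flat map is only continuous and piecewise affine. Suppose the windows have dimension $d$, the constraints are boxes that keep the lifted outputs bounded, and the stored trajectories satisfy them with margin $\varepsilon$. We construct a control invariant terminal set that contains all the data and consists of $O(\varepsilon^{-(d-1)}\log(1/\varepsilon))$ polytopes. The exponent is optimal. For every $d\ge2$ and $\eta>0$ there is a single-input system with two linear modes for which, at every small $\varepsilon$, one stored trajectory forces $\varepsilon^{-(d-1)+\eta}$ pieces. The lower bound persists under smooth changes of coordinates. For even $d$, the system meets the monotonicity requirement except in its input map, which is convex.

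## I. Introduction

Model Predictive Control (MPC) usually secures constraint satisfaction by ending each prediction in a control invariant set [1]. The shape of this set affects the cost of the online problem. A polytope adds linear constraints, whereas a union of polytopes calls for binary variables, like the modes of a piecewise affine (PWA) model [2].

LMPC [3] builds the terminal set from trajectories that have already completed the task. The resulting set is discrete. Nair, Rosolia and Borrelli [4] showed that for a flat system it can be replaced by a single convex set of output windows, provided the flat map is componentwise monotone along lines. They illustrate the saving on a two-mode PWA system, where the number of binary variables no longer grows with the data. The input map of that example, however, is concave and not monotone along lines (Section VI-A). This leaves open how much of the saving can be guaranteed for PWA systems.

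Later designs handle nonconvexity by restricting the problem. In [5], the flat map is bounded by quasiconvex and quasiconcave functions, and the constraints are tightened accordingly. In [6], stored trajectories select the sequence of modes. Invariant sets and value functions of PWA systems are studied in [7], [8], and general limits on mixed-integer convex representations in [9]. To our knowledge, the number of convex pieces that a safe terminal set needs has not been determined. Two simple upper bounds are available. One can use a piece per stored point. Alternatively, if the data have margin $\varepsilon$, one can grid the $d$-dimensional window space into $O(\varepsilon^{-d})$ cubes, in the spirit of [10].

In this work we show that the worst-case exponent is $d-1$. The contribution has two parts.

1. For continuous PWA flat maps with box constraints and bounded lifted outputs, we save one dimension over the grid, up to a logarithm. Hence $(d-1+o(1))\log_2(1/\varepsilon)$ binary variables describe a control invariant terminal set for any amount of data with margin $\varepsilon$.
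2. For every $d\ge 2$, the coefficient $d-1$ cannot be lowered, even with one input and two modes. In these examples a suitably chosen trajectory with $L$ stored windows forces $\Omega(L/\log L)$ pieces, so convexification gains at most a logarithmic factor over the discrete set.

The lower bound adapts a mechanism from the study of fractal basin boundaries [11], in which an unstable coordinate is driven by a chaotic map. The boundary that arises is a Takagi-type series [12]. The additional difficulty here is that the system must be flat. The input therefore acts on the chaotic coordinates, and we must prevent it from smoothing the boundary.

Section II states the problem and Section III collects background. Section IV constructs the terminal set, and Section V proves the lower bound. Section VI discusses three examples.

## II. Problem Formulation

Consider the system

$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{1}$$

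with an equilibrium at the origin and constraints $x_t\in\mathcal X$, $u_t\in\mathcal U$. All norms, distances and balls refer to the maximum norm unless stated otherwise. For outputs $y_t=h(x_t)\in\mathbb R^m$, write

$$\mathbf y_t=[y_t,\dots,y_{t+R-1}],\qquad \mathbf Y_t=[y_t,\dots,y_{t+R}].$$

We call $\mathbf Y_t$ the *lifted output* and $\mathbf y_t\in\mathbb R^d$, $d=mR$, the *window*.

**Definition 1.** The output is *flat*, with flat map $\mathcal F=(\mathcal F_x,\mathcal F_u)$, if the formulas $x_t=\mathcal F_x(\mathbf y_t)$ and $u_t=\mathcal F_u(\mathbf Y_t)$ recover every trajectory of (1) from its outputs, and turn every sequence in $\mathbb R^m$ into a trajectory with those outputs.

For $\varepsilon\ge0$, let

$$\mathcal K_\varepsilon=\{\mathbf Y:\ \mathcal F(\mathbf Y)+[-\varepsilon,\varepsilon]^{n+m}\subseteq\mathcal X\times\mathcal U\}.$$

An output sequence is *feasible* if all its lifted outputs lie in $\mathcal K_0$.

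**Assumption 1.** The output is flat and $\mathcal F(0)=0$. The map $\mathcal F$ is continuous, and it is affine on each of finitely many full-dimensional closed polyhedra that cover its domain. The sets $\mathcal X,\mathcal U$ are closed boxes with the origin in their interior, and $\mathcal K_0$ is bounded.

A *stored trajectory with margin $\varepsilon$* is an output sequence that converges to zero and has all its lifted outputs in $\mathcal K_\varepsilon$. Given a family of stored trajectories, $\mathcal{SS}$ denotes the set of all their windows.

**Definition 2.** A window is *safe* if it begins an infinite feasible sequence. A *safe cover* is a set of safe windows that contains $\mathcal{SS}$. A safe cover $\mathcal S$ is an *invariant cover* if each of its points begins a feasible sequence that converges to zero and has all its windows in $\mathcal S$.

We seek covers that are unions of few convex sets. Our upper bound produces invariant covers, and our lower bound applies to all safe covers.

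**Remark 1.** An invariant cover, used as terminal set, gives recursive feasibility by the usual shifting argument [1]. The upper bound concerns this set only, and we do not construct a terminal cost. The lower bound holds whatever costs are used.

## III. Preliminaries

### A. Output-Lifted LMPC

Assumption 2(C) of [4] requires each component of $\mathcal F$ to be monotone along every line, that is, both quasiconvex and quasiconcave. Then $\mathcal K_0$ is convex, so convex combinations of stored tails are feasible. Consequently $\operatorname{conv}(\mathcal{SS})$ is an invariant cover with one piece [4, Propositions 1 and 2].

### B. Binary Variables and Convex Pieces

A *mixed-integer convex representation* of $\mathcal S$ with $\nu$ binary variables is an identity

$$\mathcal S=\{\mathbf y:\ (\mathbf y,v,\sigma)\in\mathcal G\text{ for some real vector }v\text{ and some }\sigma\in\{0,1\}^\nu\}, \tag{2}$$

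where $\mathcal G$ is convex. Such a set is a union of at most $2^\nu$ convex sets. Conversely, a union of $M$ polytopes $\mathcal S_i$ has a representation with $\lceil\log_2M\rceil$ binary variables (cf. [13]). To obtain it, assign distinct binary vectors $\sigma_i$ to the polytopes and take $\mathcal G=\operatorname{conv}\bigcup_i(\mathcal S_i\times\{\sigma_i\})$.

Longer windows cannot reduce the number of pieces, because a convex set of long windows projects onto a convex set of windows of length $R$. Nonlinear coordinates might reduce it. To include them, we use a form of weak convexity (cf. [14]).

**Definition 3.** A set $\mathcal S$ is *$\Lambda$-convex* if, for all $\mathbf y,\mathbf y'\in\mathcal S$ and $\tau\in[0,1]$,

$$\operatorname{dist}\big((1-\tau)\mathbf y+\tau\mathbf y',\mathcal S\big)\le\Lambda\,\tau(1-\tau)\|\mathbf y-\mathbf y'\|^2 .$$

Convex sets are $0$-convex. Suppose an injective map $\Psi$ on a convex set has an $L_1$-Lipschitz inverse and an $L_2$-Lipschitz derivative. By Taylor's formula, the image of $\Psi$ is $\Lambda$-convex with $\Lambda=L_1^2L_2/2$. A lower bound for $\Lambda$-convex pieces therefore allows each piece its own smooth coordinates, chosen from the data, subject to uniform bounds.

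## IV. Piecewise Convex Safe Set

The construction varies the oldest output of a stored window. That output is discarded after one step, so a whole segment of windows can share one stored successor. We first show that these segments are long except on a thin set.

### A. Properties of the Constraint Polytopes

Split a lifted output as $(p,z)$, where $p\in\mathbb R^m$ is its first output and $z\in\mathbb R^d$ is the next window.

**Proposition 1.** Fix matrices $A,E$ and numbers $\rho,D>0$. There exist a finite set $\mathcal W\subset\mathbb R^m$ of unit vectors and constants $C_1,C_2>0$ with the following property. Let $P=\{(p,z):Ap+Ez\le q\}$ contain a ball of radius $\rho$ and have diameter at most $D$. Write $P(z)=\{p:(p,z)\in P\}$. Then:

1. For each $(p,z)\in P$ there is $w\in\mathcal W$ such that $p+\tau w\in P(z)$ for $0\le\tau\le C_1\operatorname{diam}P(z)$.
2. For $0<\delta\le2D$, the set $\{(p,z)\in P:\operatorname{diam}P(z)\le\delta\}$ is covered by at most $C_2\delta^{-(d-1)}$ cubes of side $\delta$.

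*Proof.* See the Appendix. ∎

### B. Construction of the Terminal Set

**Theorem 1.** Under Assumption 1 there is a constant $C$, depending only on the flat map and the constraints, such that the following holds. For $0<\varepsilon\le1/2$, every family of stored trajectories with margin $\varepsilon$ has an invariant cover made of at most

$$C\,\varepsilon^{-(d-1)}\log(1/\varepsilon)$$

polytopes. Each polytope is the Minkowski sum of a segment and a box.

*Proof.* **Step 1: uniform polytopes.** Intersect $\mathcal K_\varepsilon$ with the cells on which $\mathcal F$ is affine. This gives polytopes

$$P_{i,\varepsilon}=\{(p,z):A_ip+E_iz\le q_{i,\varepsilon}\},$$

with $A_i,E_i$ independent of $\varepsilon$. Discard the indices for which $P_{i,\varepsilon}$ is empty for all $\varepsilon>0$. Each remaining cell is full-dimensional and contains a point that satisfies the constraints strictly. Hence there are $\varepsilon_0\in(0,1/2]$ and $\rho>0$ such that every $P_{i,\varepsilon}$ with $\varepsilon\le\varepsilon_0$ contains a ball of radius $\rho$.

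Data with a larger margin also have margin $\varepsilon_0$, so we may assume $\varepsilon\le\varepsilon_0$. Let $D\ge1$ bound the diameter of $\mathcal K_0$. Proposition 1 applies to all these polytopes with common $\mathcal W,C_1,C_2$.

Let $\ell\ge1$ be a Lipschitz constant of $\mathcal F$, and put $\mu=\varepsilon/(\ell R)$. Then

$$\operatorname{dist}(\mathbf Y,\mathcal K_\varepsilon)\le R\mu\quad\Longrightarrow\quad\mathbf Y\in\mathcal K_0. \tag{3}$$

**Step 2: types.** For each window $\mathbf y_t\in\mathcal{SS}$, fix a stored continuation and an index $i$ with $\mathbf Y_t=(p,z)\in P_{i,\varepsilon}$. Let $k\ge0$ be the least integer such that $\operatorname{diam}P_{i,\varepsilon}(z)\le\delta_k:=2^k\mu$. Set $l_0=0$, and $l_k=C_1\delta_k/2$ for $k\ge1$. Part 1 of Proposition 1 gives $w\in\mathcal W$ with

$$(p+\tau w,z)\in\mathcal K_\varepsilon\qquad(0\le\tau\le l_k). \tag{4}$$

Call $(i,k,w)$ the *type* of the window. There are $O(\log(1/\varepsilon))$ types.

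**Step 3: groups.** Fix a type and put $\hat w=[w,0,\dots,0]\in\mathbb R^d$. Decompose each window as $\mathbf y=\tau(\mathbf y)\hat w+\pi(\mathbf y)$, with $\pi(\mathbf y)$ orthogonal to $\hat w$.

Windows are coordinate projections of lifted outputs. By part 2 of Proposition 1, those of the given type therefore lie in $O(\delta_k^{-(d-1)})$ cubes of side $\delta_k$. Divide the windows in each cube into groups on which $\pi$ varies by at most $\mu/2$ and $\tau$ by at most $\max(l_k,\mu/2)$.

The last number is at least a constant multiple of $\delta_k$. Thus $O((\delta_k/\mu)^{d-1})$ groups per cube suffice. There are $O(\mu^{-(d-1)})$ groups per type, and $O(\varepsilon^{-(d-1)}\log(1/\varepsilon))$ in total.

In each nonempty group choose a window $\mathbf y^*$ whose $\tau$-coordinate is within $\mu/2$ of the infimum over the group. Every member of the group is then within distance $\mu$ of the segment

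$$I=\mathbf y^*+[0,l_k]\,\hat w .$$

**Step 4: invariance.** Define the boxes

$$\mathcal B=\prod_{j=0}^{R-1}(R-j)[-\mu,\mu]^m,\qquad \mathcal B'=\prod_{j=0}^{R-1}(R-1-j)[-\mu,\mu]^m .$$

Let $\mathcal S$ be the union of the sets $I+\mathcal B$ over all groups. Since $\mathcal B=\mathcal B'+[-\mu,\mu]^d$,

$$\mathcal{SS}+\mathcal B'\subseteq\mathcal S. \tag{5}$$

Take a point of $I+\mathcal B$, where $\mathbf y^*=\mathbf y_t$. Continue it with the stored outputs $y_{t+R},y_{t+R+1},\dots$. Its first lifted output is within $R\mu$ of a point of the form (4). Every later one is within $R\mu$ of a stored lifted output. The sequence is therefore feasible by (3).

After $j\ge1$ steps its window belongs to $\mathbf y_{t+j}+\mathcal B'$, which lies in $\mathcal S$ by (5). After $R$ steps it coincides with the stored trajectory, so it converges to zero. ∎

## V. Optimality of the Exponent

### A. A Flat System with Two Modes

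Fix $d\ge2$, put $r=d-1$, and let $\alpha\in(0,1)$. The state is $x_t=(y_t,\xi_t,\dots,\xi_{t+r-1})\in\mathbb R^d$, and the dynamics are

$$y_{t+1}=\frac{y_t-g(\xi_t)}{\lambda},\qquad \xi_{t+r}=-s|\xi_t|+u_t,\qquad g(\xi)=\xi-\theta|\xi| . \tag{6}$$

The system is continuous and has two linear modes, selected by the sign of $\xi_t$. Its parameters, and an auxiliary number $\kappa$, are as follows.

| | $s$ | $\lambda$ | $\mathcal U$ | $\kappa$ |
|---|---|---|---|---|
| $d$ odd | $2$ | $(\alpha/2)^{1/r}$ | $[-1,1]$ | $\lambda^r=\alpha/2$ |
| $d$ even | $\sqrt2$ | $-(\alpha/\sqrt2)^{1/r}$ | $[-1,1+\sqrt2]$ | $\lambda^{2r}=\alpha^2/2$ |

In both cases $s|\lambda|^r=\alpha$, and $\kappa$ increases to $1/2$ as $\alpha\to1$. We set

$$\gamma=\frac{1-\alpha}{2},\qquad\theta=\gamma-s\lambda^r,\qquad \mathcal X=\Big[-\frac5{1-|\lambda|},\frac5{1-|\lambda|}\Big]\times[-3,3]^r .$$

**Proposition 2.** System (6) satisfies Assumption 1 with output $y$ and $R=d$. The map $\mathcal F_x$ is bijective and its components are monotone along lines. For even $d$, the map $\mathcal F_u$ is convex.

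*Proof.* We have $\theta=(1-3\alpha)/2$ for odd $d$ and $\theta=(1+\alpha)/2$ for even $d$. Thus $|\theta|<1$, and $g$ is an increasing piecewise linear bijection. Equations (6) are equivalent to

$$\xi_t=g^{-1}(y_t-\lambda y_{t+1}),\qquad u_t=\xi_{t+r}+s|\xi_t|.$$

These formulas define piecewise linear homeomorphisms $\mathcal F_x$ and $\mathcal F$, so $\mathcal K_0$ is compact. Each component of $\mathcal F_x$ is an increasing function of a linear form.

For even $d$, the function $g$ is concave, so $g^{-1}$ is convex. The function $|g^{-1}(v)|=\max\{v/(1-\theta),-v/(1+\theta)\}$ is also convex. Hence $\mathcal F_u$ is convex. ∎

### B. The Boundary of the Safe Windows

Let $T(a)=1-2|a|$ be the tent map on $[-1,1]$, and define

$$W(a)=\sum_{j\ge0}\kappa^j|T^j(a)| .$$

The function $W$ is even, and it is Lipschitz because $2\kappa<1$. For $k\ge1$, the zeros of $T^k$ are the odd multiples of $2^{-k}$. In the rest of this section, constants in $O(\cdot)$ depend only on $d$ and $\alpha$.

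**Lemma 1.** There are affine coordinates $(a,e)\in\mathbb R^r\times\mathbb R$ on the window space and numbers $c_0,\dots,c_{r-1}>0$ such that the following holds with

$$G(a)=-\sum_{i=0}^{r-1}c_iW(a_i).$$

1. On the region $a\in(0,1)^r$, the map $\mathcal F_x$ is affine, and every safe window satisfies $e\le G(a)$.
2. Let $a^1,\dots,a^M\in(0,1)^r$ and $0<\varepsilon\le1/2$. There is one stored trajectory with margin $\varepsilon$ that has a window within $O(\varepsilon)$ of each point $(a^j,G(a^j))$. It is zero after $O(M\log(1/\varepsilon))$ steps.

*Proof.* 1) Along a feasible trajectory $y_t$ is bounded, so (6) gives $y_0=\sum_{t\ge0}\lambda^tg(\xi_t)$. Substituting the recursion for $\xi$ and using $\theta+s\lambda^r=\gamma$ yields $y_0=\Phi(u)$, where

$$\Phi(u)=\sum_{i<r}\lambda^i\xi_i+\sum_{t\ge0}\lambda^{t+r}u_t-\gamma\sum_{t\ge0}\lambda^t|\xi_t| . \tag{7}$$

Fix $\xi_0,\dots,\xi_{r-1}$. Formula (7) converges for every input sequence in $\mathcal U$, whether or not the state constraints hold, because $|\xi_t|=O(s^{t/r})$ and $\alpha<1$.

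For two input sequences, the differences satisfy $|\Delta\xi_{t+r}|\le s|\Delta\xi_t|+|\Delta u_t|$. Summing with weights $|\lambda|^{t+r}$ gives

$$\gamma\sum_t|\lambda|^t|\Delta\xi_t|\le\frac{\gamma}{1-\alpha}\sum_t|\lambda|^{t+r}|\Delta u_t|=\frac12\sum_t|\lambda|^{t+r}|\Delta u_t| .$$

Let $u_t^*$ be the endpoint of $\mathcal U$ that maximizes $\lambda^{t+r}u_t$. It follows that

$$0\le\Phi(u^*)-\Phi(u)\le\frac32\sum_t|\lambda|^{t+r}|u_t-u_t^*| . \tag{8}$$

The maximizing input is thus the same for every initial state. This is what prevents the control from smoothing the boundary. We now evaluate $\Phi(u^*)$.

*Odd $d$.* Here $u_t^*=1$. Put $\xi_i=a_i$. Then $\xi_{i+jr}=T^j(a_i)$, so $\Phi(u^*)$ equals $G(a)$ plus an affine function of $a$, with $c_i=\gamma\lambda^i$.

*Even $d$.* Here $r$ is odd, and $u_t^*$ equals $-1$ for even $t$ and $1+\sqrt2$ for odd $t$. Put

$$\xi_i=a_i\quad(i\text{ even}),\qquad \xi_i=\frac{a_i-1}{\sqrt2}-1\quad(i\text{ odd}).$$

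Let $t_i=i$ for even $i$, and $t_i=i+r$ for odd $i$. Then $t_i$ is even and $\xi_{t_i}=a_i$. At every even time $t$ with $|\xi_t|\le1$,

$$\xi_{t+r}=-\sqrt2|\xi_t|-1,\qquad \xi_{t+2r}=T(\xi_t),$$

$$|\xi_t|+\lambda^r|\xi_{t+r}|=(1-\alpha)|\xi_t|+\lambda^r .$$

Pair the terms of the last series in (7) in this way. The unpaired terms have odd index $i<r$, and they are affine in $a_i$ because $\xi_i<0$. So $\Phi(u^*)$ again equals $G(a)$ plus an affine function, now with $c_i=\gamma(1-\alpha)\lambda^{t_i}>0$.

In both cases, define $e$ as $y_0$ minus this affine function. For $a\in(0,1)^r$ the signs of $\xi_0,\dots,\xi_{r-1}$ are fixed. Hence the state and the window are both invertible affine functions of $(a,e)$ on this region, and we extend the coordinates affinely to all windows. Inequality (8) proves the first claim.

2) Put $J=\lceil\log_2(1/\varepsilon)\rceil$. Given a target $a$, round each $a_i$ to an odd multiple $\bar a_i\in(0,1)$ of $2^{-J}$, with error at most $2^{-J}$. We build an excursion of the $\xi$-subsystem in three phases.

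First, starting from zero, reach the values $\xi_0,\dots,\xi_{r-1}$ associated with $\bar a$ in $2r$ steps. Each residue class modulo $r$ receives two inputs. The pair $(0,\bar a_i)$ produces $\bar a_i$, and the pair $((1-\bar a_i)/2,-1)$ produces $(\bar a_i-1)/\sqrt2-1$. Relabel the arrival time as $t=0$.

Second, apply $u^*$ in each residue class until it reaches the value $T^J(\bar a_i)=0$, and apply zero from then on. By (8), this input achieves $\Phi(u^*)$ up to $O(\kappa^J)=O(\varepsilon)$.

Third, rest at zero for $\lceil\log\varepsilon/\log|\lambda|\rceil$ steps.

Concatenate the excursions for $a^1,\dots,a^M$, remain at zero afterwards, and define

$$y_t=\sum_{j\ge0}\lambda^jg(\xi_{t+j}).$$

This solves (6) and vanishes after $O(M\log(1/\varepsilon))$ steps. It is feasible because $|\xi_t|\le1+\sqrt2$ and $|g(\xi_t)|<5$. The resting phases ensure that later excursions change $y$ at each arrival time by $O(\varepsilon)$. Since $G$ is Lipschitz, the arrival windows are within $O(\varepsilon)$ of the targets.

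Finally, multiply the whole trajectory by $1-\varepsilon$. The result solves (6) by positive homogeneity, and its windows move by $O(\varepsilon)$. It has margin $\varepsilon$ because $\mathcal X\times\mathcal U$ is convex and contains $[-1,1]^{d+1}$. ∎

The next lemma shows that $G$, after subtraction of a local slope, has a peak in each cube of a dyadic grid. Since $W(\pm1)=W(0)+1$, the function $W$ attains its minimum at some $\tau^*\in(-1,1)$. For $k\ge3$, let $B_k$ be the set of points of $(1/4,3/4)^r$ whose coordinates are odd multiples of $2^{-k}$. It has $2^{(k-2)r}$ elements. For $b\in B_k$, put

$$Q_b=b+2^{-k}[-1,1]^r,\qquad a^b=b+2^{-k}(\tau^*,\dots,\tau^*).$$

These cubes lie in $[1/4,3/4]^r$ and have disjoint interiors.

**Lemma 2.** Let $c_*=\min_ic_i$. For each $b\in B_k$ there is $\omega_b\in\mathbb R^r$, with $\|\omega_b\|=O(1)$, such that

$$G(a)\le G(a^b)+\omega_b^\top(a-a^b)-c_*\kappa^k\qquad\text{for all }a\in\partial Q_b. \tag{9}$$

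*Proof.* The interval $b_i+2^{-k}[-1,1]$ joins consecutive multiples of $2^{-(k-1)}$. Each $|T^j|$ with $j<k$ is affine on it, with slope $\pm2^j$. Moreover, $T^k(b_i+2^{-k}\tau)=\pm\tau$. Therefore

$$W(b_i+2^{-k}\tau)=L_i(b_i+2^{-k}\tau)+\kappa^kW(\tau)\qquad(|\tau|\le1),$$

where $L_i$ is affine with slope at most $1/(1-2\kappa)$ in absolute value. Take $(\omega_b)_i=-c_iL_i'$. For $a=b+2^{-k}(\tau_0,\dots,\tau_{r-1})$ we obtain

$$G(a)-G(a^b)-\omega_b^\top(a-a^b)=-\kappa^k\sum_ic_i\big(W(\tau_i)-W(\tau^*)\big).$$

All terms of the sum are nonnegative. On $\partial Q_b$ some $\tau_i$ equals $\pm1$, and that term is at least $c_*$. ∎

### C. Lower Bound on the Number of Pieces

**Theorem 2.** Let $d\ge2$ and $0<\eta<1$. There is $\alpha\in(0,1)$ for which system (6) has the following property. For every $\Lambda\ge0$ and all sufficiently small $\varepsilon$, there is a single stored trajectory with margin $\varepsilon$ that contains

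$$M\ge\varepsilon^{-(d-1)+\eta}$$

windows, no two of which belong to a common $\Lambda$-convex set of safe windows. The trajectory is zero after $O(M\log(1/\varepsilon))$ steps. In particular, every safe cover needs at least $M$ pieces, whether these are convex or $\Lambda$-convex.

*Proof.* Choose $\alpha$ so close to one that

$$\beta:=r\,\frac{\log(8\kappa^2)}{\log(1/\kappa)}>r-\eta. \tag{10}$$

This is possible because $\beta\to r$ as $\kappa\to1/2$. Let $\zeta\in(0,1)$ be a constant, fixed below in terms of $d,\alpha,\Lambda$. Let $k$ be the largest integer with $\varepsilon\le\zeta\kappa^k$, and put $\delta=\zeta(2\kappa)^k$. As $\varepsilon\to0$ we have $k\to\infty$, $\varepsilon=o(2^{-k})$ and $\varepsilon=o(\delta)$.

Sort the pairs $(b,\omega_b)$, $b\in B_k$, into $O(\delta^{-2r})$ cubes of side $\delta$ in $\mathbb R^{2r}$. The fullest cube contains $M$ pairs, where, for some constants $c,c'>0$ independent of $\varepsilon$,

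$$M\ge c\,2^{kr}(2\kappa)^{2kr}=c\,(8\kappa^2)^{kr}\ge c'\varepsilon^{-\beta}.$$

By (10), $M\ge\varepsilon^{-r+\eta}$ for small $\varepsilon$. Fix one slope $\omega$ from this cube. Apply part 2 of Lemma 1 to the corresponding points $a^b$, and mark the $M$ windows it provides.

Suppose a $\Lambda$-convex set $\mathcal S$ of safe windows contains two marked windows $\mathbf y=(a,e)$ and $\mathbf y'=(a',e')$, associated with $b\ne b'$. Exchanging them if necessary, assume

$$e'-\omega^\top a'\ge e-\omega^\top a. \tag{11}$$

For small $\varepsilon$, the points $a$ and $a'$ are interior to $Q_b$ and $Q_{b'}$, and $2^{-k}\le\|a-a'\|\le2\delta$. Both windows are within $O(\varepsilon)$ of the graph of the Lipschitz function $G$. Hence $\|\mathbf y-\mathbf y'\|=O(\|a-a'\|)$.

Choose $\tau\in(0,1)$ so that $(a^\circ,e^\circ)=(1-\tau)\mathbf y+\tau\mathbf y'$ has $a^\circ\in\partial Q_b$. Then $\tau\|a-a'\|\le2^{1-k}$. Using (11), then $\|\omega-\omega_b\|\le\delta$, and then (9), we find

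$$\begin{aligned}
e^\circ&\ge e+\omega^\top(a^\circ-a)\\
&\ge G(a^b)+\omega_b^\top(a^\circ-a^b)-O(\varepsilon+\delta2^{-k})\\
&\ge G(a^\circ)+c_*\kappa^k-O(\zeta\kappa^k).
\end{aligned}$$

By $\Lambda$-convexity, the distance from this point to $\mathcal S$ is at most

$$\Lambda\tau\|\mathbf y-\mathbf y'\|^2=O(\Lambda2^{-k}\delta)=O(\Lambda\zeta\kappa^k).$$

Since $G$ is Lipschitz, $\mathcal S$ contains a window $(\tilde a,\tilde e)$ with $\tilde a\in(0,1)^r$ and

$$\tilde e-G(\tilde a)\ge\big(c_*-O((1+\Lambda)\zeta)\big)\kappa^k .$$

Fix $\zeta$ small enough to make the right side positive. This contradicts part 1 of Lemma 1. ∎

### D. Consequences for Mixed-Integer Formulations

**Corollary 1.** Under Assumption 1, stored trajectories with margin $\varepsilon$ have an invariant cover represented with at most

$$(d-1)\log_2(1/\varepsilon)+\log_2\log_2(1/\varepsilon)+O(1)$$

binary variables as $\varepsilon\to0$, where the constant depends on the flat map and the constraints. For the system and data of Theorem 2 with $\Lambda=0$, every representation (2) of a safe cover satisfies both

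$$\nu\ge(d-1-\eta)\log_2(1/\varepsilon)$$

and

$$\nu\ge\log_2|\mathcal{SS}|-\log_2\log_2|\mathcal{SS}|-O(1).$$

*Proof.* Combine Theorems 1 and 2 with Section III-B. For the last bound, note that $\log(1/\varepsilon)=O(\log M)$, so $M\le|\mathcal{SS}|=O(M\log M)$. ∎

The discrete set $\mathcal{SS}$ itself can be represented with $\lceil\log_2|\mathcal{SS}|\rceil$ binary variables. In these examples it is therefore nearly optimal.

**Remark 2.** The lower bound also applies to the MPC problem as a whole. Suppose its set of feasible states has a representation of the form (2), contains all stored states, and consists of states from which the constraints can be met forever. The map $\mathcal F_x$ is bijective, and it is affine on the convex region that contains the marked windows. These windows are thus covered by $2^\nu$ convex sets of safe windows, and $2^\nu\ge M$. Moving binary variables from the terminal set into a longer horizon cannot beat the bound.

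## VI. Examples

### A. The PWA System of [4]

The example in [4, Section VI-A] has $\mathcal X=[-5,0]\times[0,6]$, $\mathcal U=[-10,2]$ and

$$\mathcal F_x=(y_0,\ 5y_1-5y_0),\qquad \mathcal F_u=5y_0-10y_1+5y_2-\tfrac12\max(y_0+2,0).$$

The lifted outputs $[-3,-3,-2.6]$ and $[-1,-1,-0.5]$ both give an admissible state and the input $u=2$. Their midpoint gives $u=2.25\notin\mathcal U$.

Thus $\mathcal F_u$ is not monotone along lines, and the conclusion of [4, Proposition 1] fails for this system. This does not contradict the simulations reported there. The input map is concave, and it becomes convex when the sign of $u$ is reversed. By Proposition 2 and Theorem 2, a convex input map does not improve the worst-case exponent when $d$ is even.

### B. A Linear State Map and a Single Kink

The preceding example also has a linear $\mathcal F_x$ and only one kink in $\mathcal F_u$. Even this structure gives no bound independent of the data when the margin is zero. Consider

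$$y^+=4(y-\xi),\qquad\xi^+=-2|\xi|+u,$$

with $(y,\xi)\in[-2,2]\times[-1,1]$ and $u\in[1,2]$. The target is the equilibrium $(y,\xi,u)=(2/3,1/2,3/2)$, which a translation moves to the origin. The flat map is

$$\mathcal F_x=(y_0,\ y_0-y_1/4),\qquad\mathcal F_u=y_1-y_2/4+2|y_0-y_1/4|.$$

The parabola $H(\xi)=1/6+\xi-\xi^2/2$ satisfies $H(\xi)=\xi+H(T(\xi))/4$. This is the classical tent-map expansion of a quadratic, also used in [15], [16]. Feasible transitions have $T(\xi)\le\xi^+\le1$, and $H$ increases on $[-1,1]$. Hence

$$y^+-H(\xi^+)\le4\big(y-H(\xi)\big),$$

so every safe state satisfies $y\ge H(\xi)$.

Conversely, let $\xi_0$ be an odd multiple of $2^{-J}$. Apply $u=1$ for $J+1$ steps and $u=3/2$ afterwards. From time $J$ on, $\xi$ takes the values $0,1,-1/2,1/2,1/2,\dots$. Setting $y_t=\sum_j4^{-j}\xi_{t+j}$ gives a feasible trajectory to the target with $y_0=H(\xi_0)+O(4^{-J})$.

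Since $H$ is strictly concave, for every $M$ we obtain $M$ stored initial states whose pairwise midpoints are all unsafe. A safe cover then needs $\lceil\log_2M\rceil$ integer variables, even if these range over all of $\mathbb Z$. This follows from the midpoint argument of [9]: with fewer variables, two of the states have integer vectors of equal parity, and their midpoint is represented as well.

### C. A Planar Instance of the Lower Bound

Take $d=2$ and $\alpha=0.7\sqrt2$ in (6). Then $\lambda=-0.7$, $\theta\approx0.995$ and $\kappa=0.49$. Formula (10) gives $\beta>0.91$. This system has two states, one input, two modes and a convex input map. For small $\varepsilon$ its worst-case data need at least $\varepsilon^{-0.91}$ convex pieces, while $O(\varepsilon^{-1}\log(1/\varepsilon))$ always suffice.

## VII. Conclusion

For PWA flat maps under Assumption 1, with window dimension $d\ge2$, the worst-case number of convex pieces in a safe terminal set has exponent $d-1$ in the inverse margin. The lower bound needs only one input, two modes and one stored trajectory. For even $d$, it already holds when quasiconcavity of the input map is the only hypothesis on the flat map dropped from [4].

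Our systems approach the exponent as $\alpha\to1$. We do not know whether a single system attains it, or whether the logarithm in Theorem 1 is needed. The corresponding question for terminal costs also remains open.

## References

[1] D. Q. Mayne, J. B. Rawlings, C. V. Rao and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, 2000.

[2] A. Bemporad and M. Morari, "Control of systems integrating logic, dynamics, and constraints," *Automatica*, 1999.

[3] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Automatic Control*, 2018.

[4] S. H. Nair, U. Rosolia and F. Borrelli, "Output-lifted learning model predictive control," arXiv:2004.05173. Numbering refers to the arXiv version with three examples.

[5] S. H. Nair and F. Borrelli, "Robust output-lifted learning model predictive control," arXiv:2303.12127, 2023.

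[6] U. Rosolia and A. D. Ames, "Iterative model predictive control for piecewise systems," *IEEE Control Systems Letters*, 2022.

[7] S. V. Raković, P. Grieder, M. Kvasnica, D. Q. Mayne and M. Morari, "Computation of invariant sets for piecewise affine discrete time systems subject to bounded disturbances," *IEEE Conf. Decision and Control*, 2004.

[8] F. Cordiano, K. He and B. De Schutter, "On the value function of infinite-horizon optimal control of piecewise affine systems," arXiv:2608.19530, 2026.

[9] M. Lubin, J. P. Vielma and I. Zadik, "Mixed-integer convex representability," *Mathematics of Operations Research*, 2022.

[10] P. Tabuada and G. J. Pappas, "Linear time logic control of discrete-time linear systems," *IEEE Trans. Automatic Control*, 2006.

[11] C. Grebogi, E. Ott and J. A. Yorke, "Fractal basin boundaries, long-lived chaotic transients, and unstable-unstable pair bifurcation," *Physical Review Letters*, 1983.

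[12] M. Hata and M. Yamaguti, "The Takagi function and its generalization," *Japan J. Applied Mathematics*, 1984.

[13] J. P. Vielma and G. L. Nemhauser, "Modeling disjunctive constraints with a logarithmic number of binary variables and constraints," *Mathematical Programming*, 2011.

[14] J.-P. Vial, "Strong and weak convexity of sets and functions," *Mathematics of Operations Research*, 1983.

[15] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, 2017.

[16] B. Beach, R. Hildebrand and J. Huchette, "Compact mixed-integer programming formulations in quadratic optimization," *J. Global Optimization*, 2022.

[17] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, 1969.

[18] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Research of the National Bureau of Standards*, 1952.

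## VIII. Appendix

### A. Proof of Proposition 1

1) We use a sign-compatible decomposition, an idea from [17]. Let $A_j$ be the rows of $A$. For each choice of signs, the cone $\{v:\pm A_jv\ge0\text{ for all }j\}$ is generated by finitely many unit vectors. Let $\mathcal W$ collect these generators over all choices.

Given $p\in P(z)$, choose $p'\in P(z)$ with $\|p'-p\|\ge\frac12\operatorname{diam}P(z)$. If the diameter is zero, there is nothing to prove. Otherwise write $p'-p=\sum_w\tau_ww$, with $\tau_w\ge0$, using generators of a single cone. Some coefficient satisfies

$$\tau_w\ge\frac{\operatorname{diam}P(z)}{2|\mathcal W|}.$$

For each row $j$, the numbers $A_jw$ have a common weak sign over that cone. Thus $A_j(p+\tau w)$ lies between $A_jp$ and $A_jp'$ whenever $0\le\tau\le\tau_w$. Hence $p+\tau w\in P(z)$, and we may take $C_1=1/(2|\mathcal W|)$.

2) Let $Z$ be the projection of $P$ onto the $z$-space, and let $(p^\circ,z^\circ)$ be the centre of a ball of radius $\rho$ in $P$. Suppose $z\in Z$ has distance $\Delta>0$ from $\partial Z$. Then $z'=z+(\Delta/D)(z-z^\circ)$ lies in $Z$, and

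$$z=(1-\tau)z'+\tau z^\circ,\qquad\tau=\frac{\Delta}{\Delta+D}\ge\frac{\Delta}{2D}.$$

By convexity, $P(z)$ contains a ball of radius $\tau\rho$. Therefore $\operatorname{diam}P(z)\le\delta$ implies $\operatorname{dist}(z,\partial Z)\le D\delta/\rho$.

The set $\partial Z$ is the image of the boundary of an enclosing cube of side $2D$ under the Euclidean nearest-point projection onto $Z$. This projection is nonexpansive. It follows that $\{z\in Z:\operatorname{diam}P(z)\le\delta\}$ is covered by $O(\delta^{-(d-1)})$ cubes of side $\delta$.

Hoffman's theorem [18] states that there is a constant $H_A$, depending only on $A$, such that

$$\operatorname{dist}\big(p,\{v:Av\le q'\}\big)\le H_A\|(Ap-q')_+\|$$

for every $p$, whenever the polyhedron is nonempty. In each cube that meets the covered set, select $z_1\in Z$ with $\operatorname{diam}P(z_1)\le\delta$. For any $z\in Z$ in the same cube, every point of $P(z)$ is within $H_A\|E\|\delta$ of $P(z_1)$.

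The part of $P$ above this cube therefore has diameter $O(\delta)$, and a bounded number of cubes of side $\delta$ cover it. All constants depend only on $A,E,\rho,D$. ∎
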